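\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,url}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}[section]
\newcommand{\rs}{\mathrm{s}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\Ot}{\widetilde{O}}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Low Rank Approximation of Dual Matrices with Repeated Singular Values and its Inapproximability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
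Under the quasi-metric of Wei, Ding, and Wei, a best rank-$k$ approximation of a dual matrix minimizes first the error of the standard part and then the error of the infinitesimal part. Their closed formula solves this problem when the $k$th and $(k+1)$st singular values of the standard part differ. We ask what happens when they coincide, and show that the formula can then fail. Our main result is that the optimal infinitesimal error is NP-hard to approximate within a factor $2^{n^b}$, for every fixed $b$, even for $n$-by-$n$ dual real matrices whose standard part is the identity. For an absolute constant $c>0$, this remains true if the approximant may have rank up to $(1+c)k$, with a standard part that is optimal for that rank. In contrast, for the same matrices one SVD matches the optimal rank-$k$ error with rank at most $2k$, and one can decide in polynomial time whether the best complex approximant has zero infinitesimal error. The proof encodes a system of quadratic matrix equations in the compressions of a single matrix. As applications, we obtain constant-factor hardness when a small tolerance on the standard part is allowed, and we show that the distance to the matrices whose higher-rank numerical range contains zero is NP-hard to approximate within $2^{n^b}$.
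\end{abstract}

\noindent\textbf{Key words.} dual matrices, low-rank approximation, quasi-metric, repeated singular values, higher-rank numerical range, hardness of approximation

\noindent\textbf{MSC codes.} 15A60, 15B33, 65F55, 68Q17

\section{Introduction}
Low rank approximation is a basic tool for compressing data. Its usefulness rests on the Eckart--Young theorem \cite{EY}, by which a truncated singular value decomposition (SVD) is optimal. If the truncation falls inside a repeated singular value, the optimum is not unique. This is harmless for ordinary matrices, because all choices give the same error.

A dual matrix $A=A_\rs+A_\ri\epsilon$, where $\epsilon^2=0$, stores a matrix together with its rate of change. Qi et al.\ \cite{Qi} proved an Eckart--Young type theorem for a dual-valued Frobenius norm. Wei, Ding, and Wei \cite{WDW} observed that this norm leaves the infinitesimal parts of the optimal factors undetermined. They introduced a quasi-metric $d_*$ that measures the errors of both parts, with priority given to the standard part. Their solution truncates the SVD of $A_\rs$ and then projects $A_\ri$ on a tangent space, the projection that also appears in dynamical low rank approximation \cite{KL}. Other dual-valued norms and metrics have been studied since \cite{LPQ,WDW2}.

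Under $d_*$, the choice inside a repeated singular value matters, since it changes the infinitesimal error. Such repetitions are common where dual matrices are used. The standard part of a rigid motion is orthogonal, and a sinusoidal traveling wave observed over whole periods in space and time has a double singular value. The construction in \cite[Theorem 4.6]{WDW} fixes one optimal standard part before it minimizes the infinitesimal error, and Example~\ref{ex} shows that it can fix the wrong one. Hence we ask: \emph{what is the best rank-$k$ approximation under $d_*$ when the truncation splits a repeated singular value, and can it be computed?}

We first describe all optimal solutions. For $A=I+R\epsilon$, the problem is to minimize $\|QRQ\|_F$ over orthogonal projectors $Q$ of rank $n-k$. Two observations suggest that this should be easy. The theorem of Li and Sze \cite{LS} on higher-rank numerical ranges \cite{CKZ,Wo} decides whether the minimum over complex projectors is zero. Moreover, one SVD matches the minimum if $k$ may be doubled. Nevertheless, we prove that the minimum is NP-hard to approximate within $2^{n^b}$ for every fixed $b$, even if $k$ may be increased by a small constant factor (Theorem~\ref{main}). Thus, unless $\mathrm P=\mathrm{NP}$, an efficient method that keeps the standard part optimal must pay a constant factor in rank in the worst case, and a constant factor suffices.

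The closest hardness results that we know of concern weighted low rank approximation \cite{GG}, matrix completion with relaxed rank \cite{HMRW}, and quadratic optimization over Grassmannians \cite{LLY}. There a combinatorial problem is placed in a pattern of weights or in the choice of the objective. Here the objective is a fixed unitarily invariant norm and the input is one matrix. Also, our gap cannot separate zero from nonzero error, because that distinction is easy. The new step is Lemma~\ref{transfer}. It encodes many quadratic matrix equations in one matrix, and the encoding survives the loss of a constant fraction of the dimensions, however large the error factor is.

Section~\ref{sec:pre} collects definitions and quoted results. Section~\ref{sec:tie} treats the optimal solutions, the case of zero error, and an algorithm with larger rank. Section~\ref{sec:hard} proves the main theorem, Section~\ref{sec:app} gives applications, and Section~\ref{sec:con} concludes.

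\section{Preliminaries}\label{sec:pre}
A dual complex matrix is $A=A_\rs+A_\ri\epsilon$ with $A_\rs,A_\ri\in\mathbb C^{m\times n}$. We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. Singular values $\sigma_i$ and eigenvalues $\lambda_i$ of Hermitian matrices are in decreasing order. A \emph{projector} is always an orthogonal projector, and $P^\perp=I-P$.

Let $Q_{\rm l}$ and $Q_{\rm r}$ be the projectors onto $\ker B_\rs^*$ and $\ker B_\rs$. By \cite[Theorem 4.1]{WDW}, a dual matrix $B$ has \emph{rank $k$}, that is, a compact dual SVD with $k$ terms, if and only if
\begin{equation}\label{rank}
\rank B_\rs=k\quad\text{and}\quad Q_{\rm l}B_\ri Q_{\rm r}=O.
\end{equation}
The quasi-metric of \cite{WDW} is
\[
d_*(A,B)=\|A_\rs-B_\rs\|_F+\frac{\|A_\ri-B_\ri\|_F^2}{2\|A_\rs-B_\rs\|_F}\,\epsilon
\]
if $A_\rs\ne B_\rs$, and $\|A_\ri-B_\ri\|_F\,\epsilon$ otherwise. Dual numbers are ordered lexicographically.

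\begin{definition}
Let $1\le k\le\rank A_\rs$. A dual matrix $B$ of rank $k$ is \emph{admissible} for $A$ if $B_\rs$ is a best rank-$k$ approximation of $A_\rs$ in the Frobenius norm. The \emph{optimal infinitesimal error} $\rho_k(A)$ is the minimum of $\|A_\ri-B_\ri\|_F$ over all admissible dual complex matrices $B$ of rank $k$.
\end{definition}

The best rank-$k$ approximations under $d_*$ are exactly the admissible matrices of rank $k$ that attain $\rho_k(A)$. We shall use the following three known results.

\begin{proposition}[\cite{LS}]\label{lisze}
Let $R\in\mathbb C^{n\times n}$. There is a projector $Q$ of rank $q$ with $QRQ=O$ if and only if $zR+\bar zR^*$ has at least $q$ nonnegative eigenvalues for every $|z|=1$.
\end{proposition}

By a \emph{formula} we mean a conjunction of clauses in which each clause has three literals on distinct variables and each variable occurs in five clauses. The next statement is a form of the PCP theorem.

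\begin{proposition}[{\cite[Proposition 2.1.2]{Fe}}]\label{pcp}
There is $\gamma>0$ such that it is NP-hard to distinguish satisfiable formulas from formulas in which every assignment violates at least a fraction $\gamma$ of the clauses.
\end{proposition}

We call the latter formulas \emph{far from satisfiable}. Let $\Gamma$ be the group generated by the elementary $3$-by-$3$ matrices $I+f e_ie_j^T$, where $i\neq j$ and $f\in\mathbb Z[x]$. The twelve matrices $g_1,\dots,g_{12}$ with $f\in\{1,x\}$ generate $\Gamma$. By work of Shalom and Vaserstein, extended in \cite{EJ}, this group has Kazhdan's property (T), which we use in the following form.

\begin{proposition}[\cite{EJ}]\label{kazhdan}
There is $\kappa>0$ such that, for every unitary representation $\pi$ of $\Gamma$ and every vector $v$,
\[
\kappa\|v-\bar v\|\le\max_{1\le a\le 12}\|\pi(g_a)v-v\|,
\]
where $\bar v$ is the orthogonal projection of $v$ on the invariant vectors.
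\end{proposition}

\section{Rank-$k$ Approximation With Repeated Singular Values}\label{sec:tie}
Let $\sigma=\sigma_k(A_\rs)>0$. Suppose that $a$ singular values of $A_\rs$ exceed $\sigma$ and that $d$ of them equal $\sigma$. The truncation keeps $j=k-a$ copies of $\sigma$ and discards $q=d-j$ copies. Partition a full SVD accordingly,
\[
A_\rs=U_1\Sigma_1V_1^*+\sigma U_2V_2^*+U_3\Sigma_3V_3^*,
\]
and put $R_{uv}=U_u^*A_\ri V_v$ and $S=R_{23}R_{23}^*+R_{32}^*R_{32}$. For a $d$-by-$d$ projector $Q$, define the dual matrix $B(Q)$ by
\begin{align*}
B(Q)_\rs&=U_1\Sigma_1V_1^*+\sigma U_2Q^\perp V_2^*,\\
B(Q)_\ri&=A_\ri-(U_2QU_2^*+U_3U_3^*)\,A_\ri\,(V_2QV_2^*+V_3V_3^*).
\end{align*}

\subsection{The Optimal Solutions}
\begin{theorem}\label{reduce}
We have
\begin{equation}\label{var}
\rho_k(A)^2=\|R_{33}\|_F^2+\min_{\rank Q=q}\big(\|QR_{22}Q\|_F^2+\tr(QS)\big).
\end{equation}
The best rank-$k$ approximations under $d_*$ are the matrices $B(Q)$ for which the projector $Q$ attains this minimum. In particular,
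\begin{equation}\label{comp}
\rho_k(I_n+R\epsilon)=\min_{\rank Q=n-k}\|QRQ\|_F .
\end{equation}
\end{theorem}

\begin{proof}
Let $P$ be the projector onto $\Ran B_\rs^*$. Then
\[
\|A_\rs-B_\rs\|_F^2=\|A_\rs\|_F^2-\tr(PA_\rs^*A_\rs)+\|A_\rs P-B_\rs\|_F^2 .
\]
Among projectors of rank $k$, the trace is maximal exactly for $P=V_1V_1^*+V_2Q^\perp V_2^*$ with $\rank Q=q$. Hence the optimal standard parts are the matrices $B(Q)_\rs$.

For such a standard part, $Q_{\rm l}=U_2QU_2^*+U_3U_3^*$ and $Q_{\rm r}=V_2QV_2^*+V_3V_3^*$. The matrix nearest to $A_\ri$ in the linear space defined by \eqref{rank} is $A_\ri-Q_{\rm l}A_\ri Q_{\rm r}=B(Q)_\ri$. Its squared error is
\[
\|QR_{22}Q\|_F^2+\|QR_{23}\|_F^2+\|R_{32}Q\|_F^2+\|R_{33}\|_F^2,
\]
which gives \eqref{var}.
\end{proof}

When $q=0$, this is the solution found in \cite{WDW}. When $q>0$, the optimum need not come from a truncated compact dual SVD.

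\begin{example}\label{ex}
Let $A=\diag(1+\epsilon,1-\epsilon)$ and $k=1$. The construction in the proof of \cite[Theorem 4.6]{WDW} gives $\diag(1+\epsilon,0)$, for which both errors equal $1$. Take instead $u=(1+\epsilon,1-\epsilon)^T/\sqrt2$. Then
\[
uu^T=\frac12\begin{bmatrix}1&1\\1&1\end{bmatrix}+\begin{bmatrix}1&0\\0&-1\end{bmatrix}\epsilon
\]
has rank one, standard error $1$, and infinitesimal error $0$.
\end{example}

\subsection{Approximation Without Infinitesimal Error}
\begin{theorem}\label{zero}
Let the columns of $X$ be an orthonormal basis of $\ker S$. Then $\rho_k(A)=0$ if and only if $R_{33}=O$ and $X^*(zR_{22}+\bar zR_{22}^*)X$ has at least $q$ nonnegative eigenvalues for every $|z|=1$. For $A=I+R\epsilon$, where the entries of $R$ have rational real and imaginary parts, this can be decided in polynomial time.
\end{theorem}

\begin{proof}
We have $\tr(QS)=0$ if and only if $\Ran Q\subseteq\ker S$. So the criterion follows from \eqref{var} and Proposition~\ref{lisze}.

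Now let $A=I+R\epsilon$, and write $R=H_1+\imath H_2$ with $H_1,H_2$ Hermitian. Having at most $k$ negative eigenvalues is a closed condition. It is therefore enough to check it for the matrices $\pm(H_1+tH_2)$, $t\in\mathbb R$. The coefficients of their characteristic polynomials are rational polynomials in the single variable $t$. All sign patterns of these coefficients can be listed in polynomial time \cite[Chapter 10]{BPR}. Since the eigenvalues are real, Descartes' rule gives the inertia from the sign pattern.
\end{proof}

\subsection{Approximation With a Larger Rank}
If extra rank is allowed, the two terms in \eqref{var} can be treated separately.

\begin{algo}[Matching the optimal rank-$k$ infinitesimal error]\label{alg}
\mbox{}\\
\textbf{Input:} a dual matrix $A$ and $1\le k\le\rank A_\rs$.\\
\textbf{Step 1.} Compute a full SVD of $A_\rs$, and form $j$, $d$, $R_{22}$, and $S$.\\
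\textbf{Step 2.} Take the $\min(2j,d)$ leading right singular vectors of $R_{22}$. If $S\ne O$, take also the $j$ leading eigenvectors of $S$.\\
\textbf{Step 3.} Let $Q$ be the projector onto the orthogonal complement of these vectors.\\
\textbf{Output:} $B=B(Q)$.
\end{algo}

\begin{theorem}\label{double}
The output of Algorithm~\ref{alg} is admissible, has rank at most $3k$, and satisfies $\|A_\ri-B_\ri\|_F\le\rho_k(A)$. If $S=O$, and in particular if $A_\rs=I$, its rank is at most $2k$.
\end{theorem}

\begin{proof}
The matrix $B(Q)$ is admissible of rank $a+\rank Q^\perp$, which gives the rank bounds. Let $Q_0$ attain the minimum in \eqref{var}. The matrix $R_{22}-Q_0R_{22}Q_0=Q_0^\perp R_{22}+Q_0R_{22}Q_0^\perp$ has rank at most $2j$. The Eckart--Young theorem and Ky Fan's principle give
\[
\|QR_{22}Q\|_F^2\le\sum_{i>2j}\sigma_i(R_{22})^2\le\|Q_0R_{22}Q_0\|_F^2,\qquad
\tr(QS)\le\sum_{i>j}\lambda_i(S)\le\tr(Q_0S).
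\]
Adding these inequalities proves the error bound.
\end{proof}

\section{Hardness of Rank-$k$ Approximation Under the Quasi-Metric}\label{sec:hard}
Our main theorem shows that a constant-factor loss in rank, as in Theorem~\ref{double}, cannot be avoided unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{main}
There is an absolute constant $c>0$ with the following property. For every fixed integer $b\ge1$, given $k$ and $A=I_n+R\epsilon$ with $R\in\mathbb Z^{n\times n}$, it is NP-hard to distinguish between the cases
\begin{enumerate}
\item[\rm(i)] $\rho_k(A)\le\sqrt n$;
\item[\rm(ii)] $\rho_{k'}(A)>2^{n^b}\sqrt n$ for all $1\le k'\le(1+c)k$.
\end{enumerate}
If $2^{n^b}$ is replaced by $n^b$, or by any fixed constant, the entries of $R$ can be bounded by a polynomial in $n$, or by a constant, respectively. The same statements hold if only real approximants are allowed.
\end{theorem}

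We derive it from a quantitative statement about compressions.

\begin{theorem}\label{gap}
There are absolute constants $c,C_1>0$ and a polynomial-time algorithm that maps a formula and an integer $\mu\ge1$, written in binary, to a matrix $R\in\mathbb Z^{n\times n}$ with $\|R\|_2\le C_1\mu^8$. The order $n$ is a multiple of $99$ that does not depend on $\mu$, and the following hold with $k=49n/99$.
\begin{enumerate}
\item[\rm(i)] If the formula is satisfiable, then $\|QRQ\|_2\le1$ for some real projector $Q$ of rank $n-k$.
\item[\rm(ii)] If it is far from satisfiable, then $\|QRQ\|_F>\mu\sqrt n$ for every complex projector $Q$ of rank at least $n-(1+c)k$.
\end{enumerate}
\end{theorem}

The proof needs two lemmata. The first turns a formula into $49$ quadratic matrix equations, and the second turns these equations into one matrix. It is essential that the number of equations does not grow with the formula. In this section $C$ denotes absolute constants, which may change from line to line, and $m$ denotes a block size.

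\subsection{From a Formula to Quadratic Matrix Equations}
Let the formula have $N$ clauses. For $i,j\in\{1,2,3\}$, define $W_{ij}\in\{0,1\}^{N\times N}$ by putting a $1$ in position $(u,v)$ when literal $i$ of clause $u$ is the negation of literal $j$ of clause $v$. These matrices describe the usual conflict graph of the formula \cite{Karp}. Their row and column sums are at most $5$, so $\|W_{ij}\|_2\le5$.

Let $p$ be the least prime with $p\ge\max(N,p_0)$, where the constant $p_0$ is fixed below. The projective plane $\mathbb P^2(\mathbb F_p)$ has $h=p^2+p+1$ points. Put $m=Nh$. The group $\Gamma$ acts on $\{1,\dots,N\}\times\mathbb P^2(\mathbb F_p)$ by
\[
g\cdot(u,\xi)=(u,\,g(u)\xi),
\]
where $g(u)$ is the value of $g$ at $x=u$, reduced modulo $p$. Let $\Pi_1,\dots,\Pi_{12}$ be the $m$-by-$m$ permutation matrices of the generators. They are block diagonal with $N$ blocks of order $h$. We use them to force almost invariant projectors to be almost diagonal. This use of property (T) follows the construction of dimension expanders by Lubotzky and Zelmanov \cite{LZ}; see also \cite{Pi}.

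The unknown is $Z=[Z_1\;Z_2\;Z_3]\in\mathbb C^{m\times3m}$. Let $(\alpha_t(Z),\alpha_{-t}(Z))$, $t=1,\dots,49$, be the following pairs of affine functions, in this order:
\begin{equation}\label{system}
\begin{aligned}
&(Z_i-I,\ Z_i), && i=1,2,3,\\
&(Z_i\Pi_a,\ I-Z_i), && i=1,2,3,\quad a=1,\dots,12,\\
&(Z_i(W_{ij}\otimes I_h),\ Z_j), && i,j=1,2,3,\\
&(Z_1+Z_2+Z_3-I,\ I).
\end{aligned}
\end{equation}
For an $m$-by-$m$ matrix write $|X|=\|X\|_F/\sqrt m$, and define the residual
\[
\Phi(Z)=\max_{1\le t\le49}\big|\alpha_t(Z)\,\alpha_{-t}(Z)^*\big|.
\]
Let $\mathcal Z$ be the set of all $Z$ whose three blocks are Hermitian with eigenvalues in $[0,1]$.

\begin{lemma}\label{rigid}
There are absolute constants $p_0$ and $\delta_0\in(0,1]$ such that the following hold.
\begin{enumerate}
\item[\rm(i)] If the formula is satisfiable, then $\Phi(Z)=0$ for a real $Z$ with $\|Z\|_2=1$.
\item[\rm(ii)] If it is far from satisfiable, then $\Phi(Z)\ge\delta_0$ for all $Z\in\mathcal Z$.
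\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix a satisfying assignment and select one true literal in each clause. Let $\Delta_i$ be the diagonal $0$--$1$ matrix that marks the clauses whose selected literal is the $i$th. The projectors $Z_i=\Delta_i\otimes I_h$ sum to $I$ and commute with every $\Pi_a$. Also $\Delta_iW_{ij}\Delta_j=O$. Thus $\Phi(Z)=0$ and $ZZ^T=I$.

(ii) Let $Z\in\mathcal Z$ and $\delta=\Phi(Z)$. The coefficients in \eqref{system} have bounded spectral norm, so
\begin{equation}\label{lip}
\Phi(Z')\le\Phi(Z)+C\max_i|Z_i-Z_i'|\qquad(Z,Z'\in\mathcal Z).
\end{equation}
We modify $Z$ in four steps and apply \eqref{lip} after each of them.

First, round the eigenvalues of $Z_i$ to $0$ or $1$. Since $\min(x,1-x)\le2x(1-x)$ on $[0,1]$, this moves $Z_i$ by at most $2|Z_i^2-Z_i|\le2\delta$. Now the $Z_i$ are projectors and the residual is at most $C\delta$.

Second, a projector $Y$ and a unitary matrix $\Pi$ satisfy
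\[
\|\Pi Y\Pi^*-Y\|_F^2=2\tr Y-2\tr(Y\Pi Y\Pi^*)=2\|Y\Pi(I-Y)\|_F^2 .
\]
Hence $|\Pi_aZ_i\Pi_a^*-Z_i|\le C\delta$. Apply Proposition~\ref{kazhdan} to the action of $\Gamma$ on $\mathbb C^{m\times m}$ by conjugation. It gives $|Z_i-\bar Z_i|\le C\delta$, where $\bar Z_i$ is the average of the conjugates of $Z_i$ over the finite group generated by the $\Pi_a$. In particular $\bar Z\in\mathcal Z$.

Third, we determine the form of $\bar Z_i$. For $u\ne v$, an integer polynomial can take any two values modulo $p$ at $u$ and $v$. Elementary matrices generate $\mathrm{SL}_3(\mathbb F_p)$, so $g\mapsto(g(u),g(v))$ maps $\Gamma$ onto $\mathrm{SL}_3(\mathbb F_p)^2$. Moreover, $\mathrm{SL}_3(\mathbb F_p)$ is doubly transitive on the projective plane. Consequently each off-diagonal block of $\bar Z_i$ is a multiple of the all-one matrix $\mathbf 1_{h\times h}$, and each diagonal block is a combination of $I_h$ and $\mathbf 1_{h\times h}$. That is,
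\[
\bar Z_i=\Delta_i\otimes I_h+B_i\otimes\mathbf 1_{h\times h}
\]
with $\Delta_i$ diagonal. If the entries of $y\ne0$ sum to zero, then $e_u\otimes y$ is an eigenvector of $\bar Z_i$ with eigenvalue $(\Delta_i)_{uu}$. So the entries of $\Delta_i$ lie in $[0,1]$. The difference $\bar Z_i-\Delta_i\otimes I_h$ has spectral norm at most $1$ and rank at most $N$. Therefore $|\bar Z_i-\Delta_i\otimes I_h|\le h^{-1/2}$.

Fourth, round the entries of $\Delta_i$ to $0$ or $1$ as in the first step. The residual of the resulting matrices $\Delta_i\otimes I_h$ is at most $C(\delta+h^{-1/2})$. Thus
\[
\|\Delta_1+\Delta_2+\Delta_3-I_N\|_F^2+\sum_{i,j}\|\Delta_iW_{ij}\Delta_j\|_F^2\le C(\delta^2+h^{-1})N .
\]
Select literal $i$ of clause $u$ when $(\Delta_i)_{uu}=1$. The first term bounds the number of clauses without a selected literal. The sum counts the ordered pairs of contradictory selected literals. Delete every clause that has no selected literal or takes part in such a pair. The selected literals of the remaining clauses can all be made true. Hence $\gamma\le C(\delta^2+h^{-1})$. Choosing $p_0$ so that $C/h\le\gamma/2$, we obtain $\delta^2\ge\gamma/(2C)$.
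\end{proof}

\subsection{From Quadratic Matrix Equations to One Matrix}
Write the functions in \eqref{system} as
\[
\alpha_t(Z)=ZL_t-F_t\qquad(t=\pm1,\dots,\pm49),
\]
where $L_t$ and $F_t$ are integer matrices of spectral norm at most $5$. Put $n=99m$ and $k=49m$. Split $I_n$ into block columns $E_{-49},\dots,E_{49}$ of width $m$, and let $E=[E_1\;E_2\;E_3]$. Note that $EL_t=E_t$ for $t=1,2,3$. Define
\[
H=\sum_{t\ne0}E_{-t}E_t^T,\qquad K=\sum_{t\ne0}t\,E_{-t}E_t^T,\qquad F=\sum_{t\ne0}F_tE_t^T .
\]
Then $H$ is symmetric, $K$ is skew-symmetric, and
\[
H^2=I-E_0E_0^T,\qquad D:=HK=\sum_t t\,E_tE_t^T .
\]
For an integer $M\ge1$, define the $n$-by-$n$ matrix $T$ by
\[
TE_t=E_t\quad(0\le t\le3),\qquad TE_t=EL_t+M^{-1}E_t\quad(\text{all other }t).
\]
Its inverse is an integer matrix, since $T^{-1}E_t=M(E_t-EL_t)$ in the second case. We also have $\|T\|_2\le C$ and
\begin{equation}\label{T}
E_0^TT=E_0^T,\qquad E^TT=\sum_{t\ne0}L_tE_t^T,\qquad \|TE_t-EL_t\|_2\le M^{-1}\quad(t\ne0).
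\end{equation}
Finally, set
\begin{equation}\label{R}
J=MK+E_0F-F^TE_0^T,\qquad R=T^{-T}(M^2H+J)\,T^{-1}.
\end{equation}
The matrix $J$ is skew-symmetric, and $R$ is an integer matrix with $\|R\|_2\le CM^4$.

The terms $H$ and $K$ force a large subspace with a small compression to split along the blocks. This is a quantitative form of the link between neutral and invariant subspaces in the theory of Riccati equations \cite{LR}. The nearly singular matrix $T$ then makes all blocks share the same unknown $Z$.

\begin{lemma}\label{transfer}
There is an absolute constant $C_0\ge1$ such that the matrix $R$ in \eqref{R} has the following properties.
\begin{enumerate}
\item[\rm(i)] If $Z$ is real and $\Phi(Z)=0$, then $\|QRQ\|_2\le\|Z\|_2$ for a real projector $Q$ of rank $n-k$.
\item[\rm(ii)] Let $\nu\ge1$, $M\ge C_0\nu$, and $s\ge0$. If a complex projector $Q$ of rank $n-k-s$ satisfies $\|QRQ\|_2\le\nu$, then some $Z\in\mathcal Z$ satisfies
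\[
\Phi(Z)^2\le C_0\Big(\frac{\nu^4}{M^2}+\frac sm\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $t>0$, let $\mathcal S_t=\ker\alpha_t(Z)\subseteq\mathbb R^m$ and $\mathcal S_{-t}=\mathcal S_t^\perp$. The equation $\alpha_t(Z)\alpha_{-t}(Z)^T=O$ gives $\mathcal S_{-t}\subseteq\ker\alpha_{-t}(Z)$. The subspace
\[
\mathcal S=\Ran E_0\oplus\bigoplus_{t\ne0}E_t\mathcal S_t
\]
has dimension $50m=n-k$. Let $u,v\in\mathcal S$. Then $u^THv=u^TKv=0$, because $\mathcal S_t\perp\mathcal S_{-t}$. Since $F_t=ZL_t$ on $\mathcal S_t$, \eqref{T} gives $Fv=ZE^TTv$, and likewise for $u$. Therefore
\[
(Tu)^TR\,(Tv)=(Tu)^T\big(E_0ZE^T-EZ^TE_0^T\big)(Tv).
\]
The matrix in parentheses has spectral norm $\|Z\|_2$. So the projector onto $T\mathcal S$ is as required.

(ii) Write $X=\Ot(\theta)$ if $X$ is the sum of a matrix of spectral norm at most $C\theta$ and a matrix of rank at most $Cs$. This relation is preserved by adjoints and by sums of a bounded number of terms. Multiplication by a matrix of norm at most $C\lambda$ turns $\Ot(\theta)$ into $\Ot(\lambda\theta)$. It does not increase the rank bound, which is why $s/m$ will not be multiplied by $\nu$.

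Let $P$ be the projector onto $T^{-1}\Ran Q$. Since $TP=QTP$, we have
\[
P(M^2H+J)P=PT^T(QRQ)TP.
\]
Let $G$ be the skew-Hermitian part of $QRQ$, so that $\|G\|_2\le\nu$. Taking Hermitian and skew-Hermitian parts gives
\begin{equation}\label{parts}
\theta:=\|PHP\|_2\le\frac{C\nu}{M^2},\qquad PJP=PT^TGTP,\qquad\|PKP\|_2\le\frac{C\nu}{M},
\end{equation}
where the third relation follows from the second. If $C_0$ is large enough, then $\theta\le1/2$.

\emph{Step 1: the complement of $\Ran P$.} The space $\Ran P\cap\ker E_0^T$ has dimension at least $49m-s$. For $x$ in this space, put $w=P^\perp Hx$. We have $\|Hx\|=\|x\|$ and $\|w-Hx\|\le\theta\|x\|$, so $\|w\|\ge\|x\|/2$. Since $E_0^THx=0$ and $P^\perp H(Hx)=P^\perp x=0$, it follows that
\[
\|E_0^Tw\|\le2\theta\|w\|,\qquad\|P^\perp Hw\|\le2\theta\|w\|.
\]
The map $x\mapsto w$ is injective, and $\rank P^\perp=49m+s$. Hence these vectors $w$ form a subspace of codimension at most $2s$ in $\Ran P^\perp$. Therefore
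\begin{equation}\label{step1}
E_0^TP^\perp=\Ot(\nu/M^2),\qquad P^\perp HP^\perp=\Ot(\nu/M^2).
\end{equation}

\emph{Step 2: $P$ is almost block diagonal.} By \eqref{parts} and \eqref{step1},
\[
P^\perp DP=P^\perp H(PKP)+(P^\perp HP^\perp)KP=\Ot(\nu/M).
\]
So $DP-PD=P^\perp DP-(P^\perp DP)^*=\Ot(\nu/M)$. The $(t',t)$ block of this commutator is $(t'-t)E_{t'}^TPE_t$. With $P_t=E_t^TPE_t$, we obtain
\begin{equation}\label{step2}
PE_t=E_tP_t+\Ot(\nu/M).
\end{equation}
The $(t,-t)$ block of the identity $H-PH-HP=P^\perp HP^\perp-PHP$ gives
\begin{equation}\label{pair}
I-P_t-P_{-t}=\Ot(\nu/M)\qquad(t\ne0).
\end{equation}

\emph{Step 3: recovering the unknown.} Fix $t\ne0$. We compute the $(0,t)$ block of both sides of the second relation in \eqref{parts}. On the left we use $E_0^TJ=F$ and $\|J\|_2\le CM$. By \eqref{step1} and \eqref{step2},
\[
E_0^TPJPE_t=FPE_t-(E_0^TP^\perp)JPE_t=F_tP_t+\Ot(\nu/M).
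\]
On the right put $Y=E_0^TPT^TG$, which does not depend on $t$ and has norm at most $C\nu$. By \eqref{step2} and \eqref{T},
\[
YTPE_t=YEL_tP_t+\Ot(\nu^2/M).
\]
Thus $\widehat Z=YE$ satisfies $\alpha_t(\widehat Z)P_t=\Ot(\nu^2/M)$ for every $t\ne0$. For $i=1,2,3$, the cases $t=\pm i$ and \eqref{pair} give
\[
\widehat Z_i-P_i=(\widehat Z_i-I)P_i+\widehat Z_iP_{-i}+\widehat Z_i(I-P_i-P_{-i})=\Ot(\nu^2/M).
\]
Consequently $Z=[P_1\;P_2\;P_3]$, which lies in $\mathcal Z$, also satisfies
\[
\alpha_t(Z)P_t=\Ot(\nu^2/M)\qquad(t\ne0).
\]

\emph{Step 4: the residual.} Abbreviate $\alpha_t=\alpha_t(Z)$. These matrices have norm at most $C$, so
\[
\alpha_t\alpha_{-t}^*=(\alpha_tP_t)\alpha_{-t}^*+\alpha_t(\alpha_{-t}P_{-t})^*+\alpha_t(I-P_t-P_{-t})\alpha_{-t}^*=\Ot(\nu^2/M).
\]
All singular values of $\alpha_t\alpha_{-t}^*$ are at most $C$, and all but $Cs$ of them are at most $C\nu^2/M$. Summing their squares and dividing by $m$ completes the proof.
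\end{proof}

\subsection{Proof of the Main Theorem}
\begin{proof}[Proof of Theorem~\ref{gap}]
Put $c_0=\delta_0^2/(3C_0)$ and $c=c_0/98$, so that $ck=c_0m/2=c_0n/198$. Fix integers $\lambda\ge\sqrt{198/c_0}$ and $M_0\ge\max(C_0,c_0^{-1/2})$. Take $\nu=\lambda\mu$ and $M=M_0\nu^2$, and let $R$ be the matrix \eqref{R}. Then $n=O(N^3)$ and $\|R\|_2\le C_1\mu^8$, and $R$ can be computed in time polynomial in $N$ and $\log\mu$. Statement (i) follows from Lemmata~\ref{rigid}(i) and~\ref{transfer}(i).

Let the formula be far from satisfiable. We claim that
\begin{equation}\label{claim}
\|QRQ\|_2>\nu\quad\text{whenever}\quad\rank Q\ge n-k-2ck .
\end{equation}
Suppose not. After passing to a subspace if necessary, we may assume that $\rank Q=n-k-s$ with $0\le s\le c_0m$. Lemma~\ref{transfer}(ii) then gives $Z\in\mathcal Z$ with $\Phi(Z)^2\le2C_0c_0<\delta_0^2$. This contradicts Lemma~\ref{rigid}(ii).

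Now let $\rank Q\ge n-k-ck$. If at most $ck$ singular values of $QRQ$ exceeded $\nu$, we could remove their right singular vectors from $\Ran Q$ and contradict \eqref{claim}. Hence more than $ck$ of them exceed $\nu$, and $\|QRQ\|_F^2>ck\nu^2\ge\mu^2n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Apply Theorem~\ref{gap} with $\mu=2^{n^b}$. This is possible because $n$ does not depend on $\mu$ and $\log\mu$ is polynomial in $N$. By \eqref{comp}, satisfiable formulas give case (i), and formulas that are far from satisfiable give case (ii). Proposition~\ref{pcp} now proves NP-hardness. For the smaller factors, take $\mu=n^b$ or a constant and use $\|R\|_2\le C_1\mu^8$. The real case follows as well, because the projector in Theorem~\ref{gap}(i) is real and the lower bound holds for all complex projectors.
\end{proof}

\section{Applications}\label{sec:app}
\subsection{Applications to Clustered Singular Values}
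In computations, the standard part is optimal only up to a tolerance, and singular values are clustered rather than equal. For every constant error factor, the hardness persists with a tolerance that does not depend on the dimension.

\begin{corollary}\label{tol}
For every integer $\mu\ge1$ there is $\eta>0$ such that, given $k$ and $R\in\mathbb Z^{n\times n}$, it is NP-hard to distinguish between the cases
\begin{enumerate}
\item[\rm(i)] $\rho_k(I+R\epsilon)\le\sqrt n$;
\item[\rm(ii)] every dual matrix $B$ of rank $k'\le(1+\eta)k$ with $\|I-B_\rs\|_F^2\le n-k+\eta n$ satisfies $\|R-B_\ri\|_F>\mu\sqrt n$.
\end{enumerate}
Moreover, for an absolute constant $c'>0$, it is NP-hard to approximate
\[
\inf\big\{\big(\|A_\rs-B_\rs\|_F^2+\|A_\ri-B_\ri\|_F^2\big)^{1/2}:\ B\text{ has rank }k\big\}
\]
within the factor $1+c'$, even if all singular values of $A_\rs$ are simple.
\end{corollary}

\begin{proof}
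Apply Theorem~\ref{gap} with $\mu+1$, and choose $0<\eta\le c$ with $2\sqrt\eta\,C_1(\mu+1)^8\le1$. Satisfiable formulas give (i). Suppose that the formula is far from satisfiable and that $B$ meets the hypotheses in (ii). Put $X=I-B_\rs$. Since $XQ_{\rm r}=Q_{\rm r}$,
\[
\|X-Q_{\rm r}\|_F^2=\|X\|_F^2-(n-k')\le2\eta n .
\]
Since $Q_{\rm l}X=Q_{\rm l}$, we have $Q_{\rm l}Q_{\rm r}^\perp=Q_{\rm l}(X-Q_{\rm r})$. The two projectors have equal rank, so $\|Q_{\rm l}-Q_{\rm r}\|_F^2=2\|Q_{\rm l}Q_{\rm r}^\perp\|_F^2\le4\eta n$. By \eqref{rank},
\[
\|R-B_\ri\|_F\ge\|Q_{\rm l}RQ_{\rm r}\|_F\ge\|Q_{\rm r}RQ_{\rm r}\|_F-2\sqrt{\eta n}\,\|R\|_2>\mu\sqrt n .
\]

For the last statement take $\mu=2$, a fixed rational $\tau>0$ with $4\tau^2\le\eta$, and $A=I+\tau R\epsilon$. Scaling the infinitesimal part preserves rank. So the squared infimum is at most $n-k+\tau^2n$ in case (i) and at least $n-k+4\tau^2n$ in case (ii). Replacing $I$ by $\diag(1+1/n^2,\dots,1+n/n^2)$ makes the singular values simple and changes the infimum by at most $n^{-1/2}$. A constant ratio between the two cases remains for large $n$.
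\end{proof}

\subsection{Applications to Higher-Rank Numerical Ranges}
The rank-$q$ numerical range $\Lambda_q(R)$ is the set of all $z\in\mathbb C$ such that $QRQ=zQ$ for a projector $Q$ of rank $q$ \cite{CKZ}. As in Theorem~\ref{zero}, the condition $0\in\Lambda_q(R)$ can be tested in polynomial time. The corresponding nearness problem behaves very differently.

\begin{corollary}
For every fixed $b$, given $q$ and $R\in\mathbb Z^{n\times n}$, it is NP-hard to approximate within the factor $2^{n^b}$ the distance from $R$ to the set $\{R':0\in\Lambda_q(R')\}$, in the spectral norm or in the Frobenius norm.
\end{corollary}

\begin{proof}
If $QR'Q=O$, then $\|R-R'\|\ge\|QRQ\|$, with equality for $R'=R-QRQ$. So the distance is the minimum of $\|QRQ\|$ over projectors of rank $q$. Apply Theorem~\ref{gap} with $q=n-k$ and $\mu=2^{n^b}$, and use $\|X\|_F\le\sqrt n\|X\|_2$.
\end{proof}

\begin{remark}
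For two Hermitian forms, a max-min principle of Karow \cite{Ka} determines the largest dimension of a subspace on which both are positive definite from the eigenvalues of their convex combinations. For three forms, this dimension is NP-hard to approximate within some constant factor greater than one. Indeed, take $R=H_1+\imath H_2$ from Theorem~\ref{gap} with $\mu=10$, and consider
\[
2I+H_1,\qquad 2I+H_2,\qquad 3I-H_1-H_2 .
\]
These forms are positive definite on $\Ran Q$ if $\|QRQ\|_2\le1$. Conversely, if they are positive definite there, then the compressions of $H_1$ and $H_2$ have eigenvalues in $(-2,5)$, so $\|QRQ\|_F\le10\sqrt n$.
\end{remark}

\section{Conclusions}\label{sec:con}
We have studied best rank-$k$ approximation of dual matrices under the quasi-metric $d_*$ when the truncation splits a repeated singular value. The problem is then a minimal compression problem. For an identity standard part, zero error over complex approximants can be recognized in polynomial time, and rank $2k$ suffices to match the optimal error. Among admissible approximants of rank at most $(1+c)k$, however, even an exponential approximation factor is NP-hard to achieve. Unless $\mathrm P=\mathrm{NP}$, the closed formula that holds in the presence of a singular value gap therefore has no efficiently computable extension to all dual matrices.

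Some questions remain open. Our constant $c$ is small and has not been optimized, so the best rank factor for identity standard parts lies somewhere between $1+c$ and $2$. Our hard instances also have $k$ proportional to $n$ and a specially constructed infinitesimal part. It would be useful to know the complexity for structured inputs, such as dual matrices whose infinitesimal part is a time difference of the standard part.

\end{document}
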